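\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Maximal inequalities for the modulus]{Kolmogorov and Doob inequalities for the modulus of a noncommutative martingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The modulus of a noncommutative martingale need not be a submartingale. We show that it nevertheless obeys the classical maximal inequalities, up to constants. Let $1\le p<\infty$ and let $(s_n)$ be an $L_p$-bounded martingale in a tracial noncommutative probability space. Then for every $\lambda>0$ there is a projection $e$ with
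$$\sup_n\big\|e\,|s_n|^p\,e\big\|\le\lambda^p,\qquad \tau(1-e)\le C_p\,\lambda^{-p}\sup_n\|s_n\|_p^p,$$
and no higher power of $|s_n|$ can be controlled in this way. If $p>1$, there is $b\in L_p$ with $|s_n|\le b$ for all $n$. As an application we prove that, for a continuous function $f$, the sequence $f(s_n)$ converges almost uniformly for every self-adjoint $L_p$-bounded martingale if and only if $f(t)=O(|t|^{p/2})$ as $|t|\to\infty$.
\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Kolmogorov's maximal inequality was given a weighted form by H\'ajek and R\'enyi \cite{HR}, and Chow \cite{Ch} extended that form to martingales. If $(S_n)_{n\ge1}$ is a martingale, $S_0=0$, $p\ge1$ and $\alpha_1\ge\alpha_2\ge\dots>0$, then
\begin{align}\label{chow}
\mathbb{P}\Big(\sup_n\alpha_n|S_n|>\lambda\Big)\le\frac1{\lambda^p}\sum_{n\ge1}\alpha_n^p\big(\mathbb{E}|S_n|^p-\mathbb{E}|S_{n-1}|^p\big).
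\end{align}
Doob's inequality adds that $\sup_n|S_n|\in L_p$ when $p>1$ and $(S_n)$ is $L_p$-bounded. Both results rest on the fact that $|S_n|^p$ is a submartingale. For operators this fact fails unless $p=2$, since $|t|^p$ is not operator convex on $\mathbb{R}$. We fix the notation before describing what is known in that setting.

A noncommutative probability space is a von Neumann algebra $\M$ with a normal faithful tracial state $\tau$. We write $L_0$ for the algebra of measurable operators \cite{N}, $L_p$ for $L_p(\M,\tau)$, $\|\cdot\|$ for the operator norm and $|x|=(x^*x)^{1/2}$. The positive cone of $L_0$ and the balls of $\M$ are closed in measure. Let $(\M_n)_{n\ge1}$ be an increasing sequence of unital von Neumann subalgebras, with trace preserving conditional expectations $\E_n$. A martingale is a sequence $s=(s_n)_{n\ge1}$ in $L_1$ with $\E_n(s_{n+1})=s_n$, and $\|s\|_p=\sup_n\|s_n\|_p$. If $1<p<\infty$ and $\|s\|_p<\infty$, then $s_n=\E_n(x)$, where $x=\lim_ns_n$ in $L_p$. The letter $C$ denotes constants that depend only on their subscripts.

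We use the following standard facts.
\begin{itemize}
\item $|x+y|^2\le2|x|^2+2|y|^2$, and $|\E_n(x)|^2\le\E_n(|x|^2)$ for $x\in L_2$.
\item If $0\le x\le y$ and $0<\theta\le1$, then $x^\theta\le y^\theta$ (L\"owner--Heinz), and $\|x^\theta e\|\le\|xe\|^\theta$ for each projection $e$ (H\"older--McCarthy).
\item $\tau(1-\bigwedge_je_j)\le\sum_j\tau(1-e_j)$ for projections $e_j$.
\end{itemize}
A sequence $x_n$ converges to $x\in L_0$ \emph{almost uniformly} (a.u.) if for every $\varepsilon>0$ there is a projection $e$ with $\tau(1-e)\le\varepsilon$ and $\|(x_n-x)e\|\to0$. By the last fact, it suffices to obtain $\limsup_n\|(x_n-x)e\|\le\varepsilon$. \emph{Bilateral} almost uniform (b.a.u.) convergence is defined in the same way with $e(x_n-x)e$.

Let $y_k\in L_1(\M_k)$ be positive and let $t>0$. The \emph{Cuculescu projections} \cite{C} of $(y_k)$ at level $t$ are
\[
e_0=1,\qquad e_k=e_{k-1}\one_{[0,t]}(e_{k-1}y_ke_{k-1})\in\M_k .
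\]
They decrease, $e_ky_ke_k\le te_k$, and $\tau((e_{k-1}-e_k)y_k)\ge t\,\tau(e_{k-1}-e_k)$. Suppose that $z_k\in L_1$ are positive, $z_0=0$, and $z_k\ge y_k-c$ for a scalar $c$. Summation by parts gives
\begin{align}\label{parts}
(t-c)\,\tau(1-e_n)\le\sum_{k=1}^n\tau\big((e_{k-1}-e_k)z_k\big)\le\sum_{k=1}^n\tau\big(e_{k-1}(z_k-z_{k-1})\big).
\end{align}

The two basic noncommutative maximal inequalities are the following.
\begin{itemize}
\item[(C)] (Cuculescu \cite{C}) For $0\le x\in L_1$ and $t>0$ there is a projection $e$ with $\tau(1-e)\le\tau(x)/t$ and $\sup_n\|e\E_n(x)e\|\le t$. Moreover, every $L_1$-bounded martingale converges b.a.u., hence in measure, to a limit $s_\infty$.
\item[(J)] (Junge \cite[Theorem 0.2]{J}) For $1<p<\infty$ and $0\le x\in L_p$ there is $b\in L_p$ with $\E_n(x)\le b$ for all $n$ and $\|b\|_p\le C_p\|x\|_p$.
\end{itemize}
Junge and Xu \cite{JX1} showed that the best constant in (J) has order $(p-1)^{-2}$ as $p\to1$.

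For a self-adjoint martingale these theorems bound $\|es_ne\|$ and give $-b\le s_n\le b$. Such bounds do not control $|s_n|$. For example, let $x_k=E_{0k}+E_{k0}$, $1\le k\le N$, where $E_{kl}$ are the matrix units of $M_{N+1}$. With $\theta=N^{1/(2p)}$ we have $\pm x_k\le b:=\theta E_{00}+\theta^{-1}(1-E_{00})$ and $\operatorname{Tr}b^p=2\sqrt N$. However, every common majorant $b'$ of the operators $|x_k|=E_{00}+E_{kk}$ has $\operatorname{Tr}(b')^p\ge N$.

Talebi, Moslehian and Sadeghi \cite{TMS}, extending a result of Batty \cite{B}, formulated their H\'ajek--R\'enyi inequality for the modulus itself. They apply Cuculescu's construction to $\alpha_n|s_n|$ and bound $\|e\,\alpha_n|s_n|\,e\|$, for sums of centered, successively independent, self-adjoint variables in $L_2$. This suggests a question: \emph{are second moments needed to control the modulus?}

Given second moments, one can use $|s_n|^2\le\E_n(|x|^2)$. This yields a weak type inequality for $p=2$, a majorant of $|s_n|$ in $L_p$ for $p>2$, and a.u.\ convergence for $p\ge2$; see \cite{J,DJ}. The route is closed for $1\le p<2$, where Hong and Ricard \cite{HoR} constructed $L_p$-bounded martingales that do not converge almost uniformly. The asymmetric inequalities of Hong, Junge and Parcet \cite{HJP} in that range use row and column Hardy norms.

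In this paper we show that a first moment is enough. In Section 2 we prove that the Cuculescu projections of $|s_n|^p$ satisfy the weak type $(p,p)$ inequality for $1\le p<2$, with an absolute constant and without any independence. In Section 3 we obtain Doob's inequality in the form $|s_n|\le b$ for all $1<p<\infty$, and an analogue of \eqref{chow} for all $1\le p<\infty$. Up to constants, these contain the inequalities in (C) and (J). In Section 4 we determine the continuous functions that turn every self-adjoint $L_p$-bounded martingale into an a.u.\ convergent sequence, and we show that our exponents are optimal. To our knowledge, neither the weak type inequality for the modulus with $p<2$ nor the majorant with $p\le2$ was known.

\section{Kolmogorov type inequality for the modulus}

The idea is to replace $|t|^p$ by $|g(t)|^2$, where $g(t)=(1+it)^{p/2}$. We show that the drifts of $g(s_n)$ are summable in $L_1$, and that its increments are square summable in $L_2$ after cutting by the Cuculescu projections. Both quantities are bounded by the increments of $\tau(\phi(s_n))$ for one convex function $\phi$. The use of such an auxiliary function is in the spirit of Burkholder's method. Second order expansions of trace functions were applied to martingales by Ricard and Xu \cite{RX}.

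In the next two lemmas, $\E$ is a trace preserving conditional expectation, $y\in L_p$ is self-adjoint with $1\le p<2$, and $x=\E(y)$. Right multiplication by $x$ and left multiplication by $y$ are strongly commuting self-adjoint operators on $L_2$. Let $\mu$ be their joint spectral measure at the vector $1$. Then $\tau(h(y)f(x))=\int f(u)h(v)\,d\mu(u,v)$ whenever $f(x)$ and $h(y)$ lie in conjugate $L_r$-spaces. For finite sums in which each term has one factor bounded and the other in $L_2$,
\begin{align}\label{joint}
\Big\|\sum_jh_j(y)f_j(x)\Big\|_2^2=\Big\|\sum_jf_j(x)h_j(y)\Big\|_2^2=\int\Big|\sum_jf_j(u)h_j(v)\Big|^2d\mu .
\end{align}
If $\phi\in C^1(\mathbb{R})$ and $\phi'(t)=O(|t|^{p-1})$ at infinity, then $\tau(\phi'(x)(y-x))=0$. Hence
\begin{align}\label{taylor}
\tau(\phi(y))-\tau(\phi(x))=\int\big[\phi(v)-\phi(u)-\phi'(u)(v-u)\big]\,d\mu .
\end{align}

\begin{lemma}\label{res}
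Let $c>0$ and $R_c(t)=(c+it)^{-1}$. Then
\[
\big\|\E(R_c(y))-R_c(x)\big\|_1\le\int\frac{(u-v)^2}{|c+iu|^2\,|c+iv|}\,d\mu .
\]
\end{lemma}

\begin{proof}
Put $R=R_c(x)$, $Q=R_c(y)$ and $d=y-x$. Two applications of the resolvent identity in $L_0$ give
\[
Q-R=-iRdR-RdQdR .
\]
We have $\E(RdR)=R\E(d)R=0$. Also $Q=|Q|^{1/2}w|Q|^{1/2}$ with $w$ unitary, so
\[
\|RdQdR\|_1\le\big\|Rd|Q|^{1/2}\big\|_2\,\big\||Q|^{1/2}dR\big\|_2 .
\]
By \eqref{joint}, the square of each factor equals the stated integral.
\end{proof}

For the rest of this section put
\[
\beta=\frac p2,\qquad g(t)=(1+it)^\beta,\qquad \phi(t)=\big((1+|t|)^\beta-1\big)^2,
\]
with the principal branch of the power. Note that $0\le\phi(t)\le|t|^p$.

\begin{lemma}\label{key}
Let $\Delta=g(y)-g(x)$ and $\delta=\tau(\phi(y))-\tau(\phi(x))$. Then
\[
\|\E(\Delta)\|_1\le20\,\delta,\qquad\big\|\Delta\,(1+|x|)^{-\beta/2}\big\|_2^2\le20\,\delta .
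\]
\end{lemma}

\begin{proof}
For real $u,v$ write $A=1+|u|$, $B=1+|v|$, $M=\max(A,B)$ and
\[
\kappa_p(u,v)=(u-v)^2A^{-\beta}M^{p-2}.
\]
We first show that
\begin{align}\label{kernel}
\int\kappa_p\,d\mu\le7\delta .
\end{align}
We have $\phi''(t)=p\,\psi'(1+|t|)$, where $\psi(w)=w^{p-1}-w^{\beta-1}$ is increasing and concave on $[1,\infty)$. Since $1+|(1-\theta)u+\theta v|\le A+\theta M$ for $0\le\theta\le1$, Taylor's formula gives
\begin{align*}
\phi(v)-\phi(u)-\phi'(u)(v-u)&\ge(u-v)^2\int_0^1(1-\theta)\,\psi'(A+\theta M)\,d\theta\\
&\ge(u-v)^2\,\frac{\psi(A+M)-\psi(A)}{2M}.
\end{align*}
The second step is Chebyshev's integral inequality for two decreasing functions. From $\psi(w)=w^{p-1}(1-w^{-\beta})$, $A+M\ge2A$ and $\beta\ge\frac12$ we get
\begin{align*}
\psi(A+M)-\psi(A)&\ge(A+M)^{p-1}\big(A^{-\beta}-(A+M)^{-\beta}\big)\\
&\ge(1-2^{-1/2})\,M^{p-1}A^{-\beta}.
\end{align*}
As $2/(1-2^{-1/2})<7$, inequality \eqref{kernel} follows from \eqref{taylor}.

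Next we use the formula
\begin{align}\label{stieltjes}
w^{\beta-1}=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{\sigma^{\beta-1}}{\sigma+w}\,d\sigma\qquad(\operatorname{Re}w>0).
\end{align}
Multiplying it by $w$ and taking $w=1+iv$ and $w=1+iu$, we obtain
\begin{align}\label{gdiff}
g(v)-g(u)=-\frac{\sin\pi\beta}{\pi}\int_0^\infty\sigma^\beta\big(R_{1+\sigma}(v)-R_{1+\sigma}(u)\big)\,d\sigma .
\end{align}
The same identity holds with $y,x$ in place of $v,u$, as an absolutely convergent integral in $L_1$.

Observe that $|1+\sigma+iu|\ge(\sigma+A)/\sqrt2$ and $|1+\sigma+iv|\ge(\sigma+B)/\sqrt2$, and that both are at least $\sigma$. Hence their product is at least $\sigma(\sigma+M)/\sqrt2$. By \eqref{gdiff} and \eqref{stieltjes},
\[
|g(v)-g(u)|\le\sqrt2\,|u-v|\,M^{\beta-1}.
\]
Thus \eqref{joint} and \eqref{kernel} give $\|\Delta(1+|x|)^{-\beta/2}\|_2^2\le2\int\kappa_p\,d\mu\le14\delta$.

Similarly, $|1+\sigma+iu|^2|1+\sigma+iv|\ge2^{-3/2}(\sigma+A)\,\sigma M$. Lemma \ref{res}, \eqref{gdiff} and \eqref{stieltjes} therefore yield
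\[
\|\E(\Delta)\|_1\le2^{3/2}\int(u-v)^2A^{\beta-1}M^{-1}\,d\mu\le2^{3/2}\int\kappa_p\,d\mu\le20\delta,
\]
where the middle step uses $A^{p-1}\le M^{p-1}$.
\end{proof}

\begin{theorem}[Kolmogorov type inequality for the modulus]\label{weak}
Let $1\le p<2$, let $s$ be an $L_p$-bounded martingale and let $\lambda>0$. Let $(e_n)$ be the Cuculescu projections of $(|s_n|^p)$ at level $\lambda^p$, and put $e=\bigwedge_ne_n$. Then
\[
\tau(1-e)\le500\,\frac{\|s\|_p^p}{\lambda^p},\qquad\big\|e\,|s_n|^p\,e\big\|\le\lambda^p\quad(n\ge1).
\]
\end{theorem}

\begin{proof}
The second inequality holds because $e\le e_n$. For the first, assume to begin with that $s$ is self-adjoint. For $k\ge2$ put
\[
\Delta_k=g(s_k)-g(s_{k-1}),\qquad\delta_k=\tau(\phi(s_k))-\tau(\phi(s_{k-1})).
\]
Then $\delta_k\ge0$ and $\sum_k\delta_k\le\|s\|_p^p$. Let $K=1+\lambda^\beta$. We have $\||s_k|^\beta e_k\|\le\lambda^\beta$ and $|g(t)|\le(1+|t|)^\beta\le1+|t|^\beta$. Together with the H\"older--McCarthy inequality this gives
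\begin{align}\label{stopped}
\|g(s_k)e_k\|\le K,\qquad\big\|(1+|s_k|)^{\beta/2}e_k\big\|^2\le K .
\end{align}
By Lemma \ref{key},
\begin{align}\label{incr}
\|\E_{k-1}(\Delta_k)\|_1\le20\delta_k,\qquad\|\Delta_ke_{k-1}\|_2^2\le20K\delta_k .
\end{align}

Set $z_k=|g(s_k)|^2-1=(1+s_k^2)^\beta-1$. Then $z_k\ge0$ and $|s_k|^p-1\le z_k\le|s_k|^p$. Since $e_{k-1}g(s_{k-1})^*\in\M_{k-1}$, for $k\ge2$ we have
\begin{align*}
\tau\big(e_{k-1}(z_k-z_{k-1})\big)&=\|g(s_k)e_{k-1}\|_2^2-\|g(s_{k-1})e_{k-1}\|_2^2\\
&=2\operatorname{Re}\tau\big(e_{k-1}g(s_{k-1})^*\E_{k-1}(\Delta_k)\big)+\|\Delta_ke_{k-1}\|_2^2\\
&\le60K\delta_k\qquad\text{(by \eqref{stopped} and \eqref{incr})}.
\end{align*}
By homogeneity we may take $\lambda^p=4$, so that $K=3$. Now \eqref{parts} with $t=4$ and $c=1$ gives
\[
3\,\tau(1-e_n)\le\tau(z_1)+180\sum_k\delta_k\le181\|s\|_p^p .
\]
Letting $n\to\infty$, we get $\lambda^p\tau(1-e)\le250\|s\|_p^p$.

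For general $s$, consider the self-adjoint martingale
\begin{align}\label{dilation}
\tilde s_n=\begin{pmatrix}0&s_n^*\\ s_n&0\end{pmatrix},\qquad|\tilde s_n|=\begin{pmatrix}|s_n|&0\\0&|s_n^*|\end{pmatrix},
\end{align}
in $M_2(\M)$ with the normalized trace. It has the same $L_p$-norm as $s$. The Cuculescu projections of $(|\tilde s_n|^p)$ are diagonal, with first entry $e_n$. So the constant at most doubles.
\end{proof}

\section{Doob and H\'ajek--R\'enyi inequalities for the modulus}

We build a majorant from projections at dyadic levels, as in the interpolation theorems of Junge and Xu \cite{JX2} and Dirksen \cite{D}. Those theorems do not apply here, because $x\mapsto|\E_n(x)|$ is not subadditive. We obtain the necessary off-diagonal decay by applying Theorem \ref{weak} to a slightly higher power of $|s_n|$.

\begin{theorem}[Doob inequality for the modulus]\label{doob}
Let $1<p<\infty$ and $0<q<p$. For every $L_p$-bounded martingale $s$ there is $b\in L_{p/q}$ such that
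\[
|s_n|^q\le b\quad(n\ge1),\qquad\|b\|_{p/q}\le C_{p,q}\|s\|_p^q .
\]
For $1<p\le2$ one can take $C_{p,1}=C(p-1)^{-2}$, and this order is optimal as $p\to1$.
\end{theorem}

\begin{proof}
Write $s_n=\E_n(x)$ and assume $\|x\|_p=\|s\|_p=1$. By the L\"owner--Heinz inequality, the assertion for one $q$ implies it for all smaller $q$.

\emph{The case $1\le q<p\le2$.} Put $r=(p+q)/2\in(1,2)$ and $\eta=r-q=p-r$. For $j\ge0$ let $x_j=x\one_{(2^j,\infty)}(|x|)$. Since $\|x-x_j\|\le2^j$, we have $|s_n|^2\le2\cdot4^j+2|\E_n(x_j)|^2$. The L\"owner--Heinz inequality gives
\[
|s_n|^r\le2\cdot2^{jr}+2|\E_n(x_j)|^r .
\]
Apply Theorem \ref{weak} to $(\E_n(x_j))_n$ with exponent $r$ and $\lambda=2^j$, and call the resulting projection $f_j$. The projections $P_j=\bigwedge_{l\ge j}f_l$ increase to $1$ and satisfy
\[
\sup_n\big\||s_n|^{r/2}P_j\big\|\le2\cdot2^{jr/2},\qquad\tau(1-P_j)\le1000\cdot2^{-jr}\|x_j\|_r^r .
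\]
Let $\pi_0=P_0$, $\pi_j=P_j-P_{j-1}$ and $h=\sum_{j\ge0}2^j\pi_j$. Then
\begin{align*}
\|h\|_p^p&\le1+4\sum_{j\ge0}2^{jp}\tau(1-P_j)\\
&\le1+4000\,\tau\Big(|x|^r\sum_{j\ge0}2^{j\eta}\one_{(2^j,\infty)}(|x|)\Big)\le\frac C\eta .
\end{align*}
Since $0<q-r/2<r/2$, the H\"older--McCarthy inequality shows that for $l\le j$,
\begin{align*}
\big\|\pi_l|s_n|^q\pi_j\big\|&\le\big\||s_n|^{r/2}\pi_l\big\|\,\big\||s_n|^{q-r/2}\pi_j\big\|\\
&\le4\cdot2^{lr/2+j(q-r/2)}=4\cdot2^{(l+j)q/2}\,2^{-(j-l)\eta/2}.
\end{align*}
So the self-adjoint operator $T_n=h^{-q/2}|s_n|^qh^{-q/2}$ satisfies $\|\pi_lT_n\pi_j\|\le4\cdot2^{-|j-l|\eta/2}$ for all $l,j$. The Schur test gives $\|P_jT_nP_j\|\le C/\eta$ for every $j$. Passing to the limit in measure, we get $\|T_n\|\le C/\eta$. Thus $b=C\eta^{-1}h^q$ is a majorant, and $\|b\|_{p/q}\le C\eta^{-2}$. For $q=1$ this order is optimal already for positive martingales, by \cite{JX1}.

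\emph{The case $p>2$.} Let $2\le q\le p$ and let $w\in L_{p/(q-2)}(\M_n)$ be positive. Then $w^{1/2}x\in L_2$, and
\begin{align}\label{schwarz}
s_n^*ws_n=|\E_n(w^{1/2}x)|^2\le\E_n(x^*wx).
\end{align}
Suppose that $|s_n^*|^{q-2}\le b'$ for all $n$, with $\|b'\|_{p/(q-2)}\le C_{p,q-2}$. For $q=2$ we take $b'=1$. Then
\begin{align}\label{step}
|s_n|^q=s_n^*|s_n^*|^{q-2}s_n\le\E_n(x^*b'x),\qquad\|x^*b'x\|_{p/q}\le C_{p,q-2}.
\end{align}
If $q<p$, then (J) in $L_{p/q}$ provides the required majorant. This settles $q=2$, and hence all $q\le2$. It also passes from the exponent $q-2$, used for $s^*$, to the exponent $q$. Induction completes the proof.
\end{proof}

For $p>1$ the failure of Jensen's inequality can be repaired along the whole filtration by a single operator.

\begin{theorem}[Jensen type inequality]\label{jensen}
Let $1<p<\infty$. For every $L_p$-bounded martingale $s$ there is a positive $b\in L_1$ such that
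\[
|s_n|^p\le\E_n(b)\quad(n\ge1),\qquad\tau(b)\le C_p\|s\|_p^p .
\]
\end{theorem}

\begin{proof}
For $p=2$ take $b=|s_\infty|^2$. For $p>2$ use \eqref{step} with $q=p$. Let $1<p<2$. By \eqref{dilation} we may assume that $s$ is self-adjoint, since we can take the first diagonal entry of the resulting operator.

Let $x,y,\mu$ be as in Lemma \ref{res} and put $m=\max(|u|,|v|)$. There is a constant $c_p>0$ with
\[
|t|^p=c_p\int_0^\infty\frac{t^2}{t^2+\sigma^2}\,\sigma^{p-1}d\sigma=c_p\int_0^\infty\big(1-\sigma\operatorname{Re}R_\sigma(t)\big)\sigma^{p-1}d\sigma .
\]
Since $|\sigma+iu|^2|\sigma+iv|\ge\sigma^2\max(\sigma,m)$, Lemma \ref{res} gives
\[
\big\|\E(|y|^p)-|x|^p\big\|_1\le c_p\Big(\frac1{p-1}+\frac1{2-p}\Big)\int_{u\ne v}(u-v)^2m^{p-2}\,d\mu .
\]
The second derivative of $|t|^p$ is at least $p(p-1)m^{p-2}$ between $u$ and $v$. Hence \eqref{taylor}, applied to $|t|^p$, yields
\begin{align}\label{gap}
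\big\|\E(|y|^p)-|x|^p\big\|_1\le C_p\big(\|y\|_p^p-\|x\|_p^p\big).
\end{align}

Put $J_k=\E_{k-1}(|s_k|^p)-|s_{k-1}|^p$ for $k\ge2$. By \eqref{gap}, $\sum_k\|J_k\|_1\le C_p\|s\|_p^p$. For $N>n$,
\[
|s_n|^p=\E_n\Big(|s_N|^p-\sum_{k=n+1}^NJ_k\Big)\le\E_n\Big(|s_N|^p+\sum_{k\ge2}|J_k|\Big).
\]
By \eqref{gap} again, $\|\E_N(|s_\infty|^p)-|s_N|^p\|_1\to0$. So $b=|s_\infty|^p+\sum_k|J_k|$ has the required properties.
\end{proof}

\begin{corollary}[H\'ajek--R\'enyi--Chow inequality]\label{hrc}
Let $1\le p<\infty$, let $(s_n)_{n\ge1}$ be a martingale in $L_p$, and put $s_0=0$. Suppose that $\alpha_1\ge\alpha_2\ge\dots>0$ and
\[
D:=\sum_{n\ge1}\alpha_n^p\big(\|s_n\|_p^p-\|s_{n-1}\|_p^p\big)<\infty .
\]
Then for every $\lambda>0$ there is a projection $e$ such that
\[
\tau(1-e)\le\frac{C_pD}{\lambda^p},\qquad\big\|e\,|\alpha_ns_n|^p\,e\big\|\le\lambda^p\quad(n\ge1).
\]
If in addition $\alpha_n\to0$, then $|\alpha_ns_n|^{p/2}\to0$ almost uniformly.
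\end{corollary}

\begin{proof}
For constant weights this is Theorem \ref{weak} when $p<2$, and it follows from Theorem \ref{jensen} and (C) when $p\ge2$.

In general let $\gamma_n=\|s_n\|_p^p-\|s_{n-1}\|_p^p\ge0$. For $j\in\mathbb{Z}$ the set $I_j=\{n:\alpha_n^p>2^j\}$ is an initial segment of $\mathbb{N}$. The unweighted case gives a projection $f_j$ with
\[
\big\|f_j|s_n|^pf_j\big\|\le2^{-j-1}\lambda^p\quad(n\in I_j),\qquad\tau(1-f_j)\le\frac{C_p2^{j+1}}{\lambda^p}\sum_{n\in I_j}\gamma_n .
\]
Let $e=\bigwedge_jf_j$. Summing over $j$ gives $\tau(1-e)\le4C_pD\lambda^{-p}$. The norm bound follows by choosing $j$ with $2^j<\alpha_n^p\le2^{j+1}$.

For the last assertion use the weights $\min(\alpha_n,\alpha_m)$. The corresponding sum $D$ tends to $0$ as $m\to\infty$, by dominated convergence.
\end{proof}

\begin{remark}
If $\M$ is commutative, then $1-e$ is the indicator of a set containing $\{\sup_n\alpha_n|s_n|>\lambda\}$, and we recover \eqref{chow} up to a constant. If $p=2$ and $s_n=x_1+\dots+x_n$ with centered, successively independent, self-adjoint summands, then $D=\sum_n\alpha_n^2\operatorname{var}(x_n)$. By the H\"older--McCarthy inequality we then recover the H\'ajek--R\'enyi inequality of \cite{TMS}, again up to a constant. We have not tried to optimize the constants, and we do not know whether Theorem \ref{jensen} holds for $p=1$ and $s_n=\E_n(x)$.
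\end{remark}

\section{Almost uniform convergence of functions of a martingale}

We need a version of Kolmogorov's inequality that allows a drift.

\begin{lemma}\label{drift}
Let $w_n\in L_2(\M_n)$ with $w_1=0$, put $d_k=w_k-w_{k-1}$, and let $\varepsilon>0$. There is a projection $e$ with $\sup_n\|w_ne\|\le\varepsilon$ and
\[
\tau(1-e)\le\sum_{k\ge2}\Big(\frac{\|d_k\|_2^2}{\varepsilon^2}+\frac{2\|\E_{k-1}(d_k)\|_1}{\varepsilon}\Big).
\]
\end{lemma}

\begin{proof}
Let $(e_k)$ be the Cuculescu projections of $z_k=|w_k|^2$ at level $\varepsilon^2$. Then $\|w_ke_k\|\le\varepsilon$, and
\begin{align*}
\tau\big(e_{k-1}(z_k-z_{k-1})\big)&=2\operatorname{Re}\tau\big(e_{k-1}w_{k-1}^*\E_{k-1}(d_k)\big)+\|d_ke_{k-1}\|_2^2\\
&\le2\varepsilon\|\E_{k-1}(d_k)\|_1+\|d_k\|_2^2 .
\end{align*}
Apply \eqref{parts} with $c=0$ and take $e=\bigwedge_ke_k$.
\end{proof}

\begin{theorem}[Continuous mapping theorem]\label{conv}
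Let $1\le p<\infty$, let $s$ be a self-adjoint $L_p$-bounded martingale, and let $f:\mathbb{R}\to\mathbb{C}$ be continuous.
\begin{itemize}
\item[(i)] If $f(t)=O(|t|^{p/2})$ as $|t|\to\infty$, then $f(s_n)\to f(s_\infty)$ a.u.
\item[(ii)] If $f(t)=O(|t|^p)$ as $|t|\to\infty$, then $f(s_n)\to f(s_\infty)$ b.a.u.
\end{itemize}
\end{theorem}

\begin{proof}
We use the following observation twice. Given $w\in L_0$ and a projection $e$, the kernel projection $\hat e$ of $(1-e)w$ satisfies
\begin{align}\label{pull}
\tau(1-\hat e)\le\tau(1-e),\qquad w\hat e=ew\hat e .
\end{align}

\emph{Step 1: resolvents.} Let $d_k=R_1(s_k)-R_1(s_{k-1})$, and let $\mu_k$ be the measure associated with the pair $(s_{k-1},s_k)$. By \eqref{joint} and Lemma \ref{res}, both $\|d_k\|_2^2$ and $\|\E_{k-1}(d_k)\|_1$ are at most
\[
\int\frac{(u-v)^2}{|1+iu|^2|1+iv|}\,d\mu_k\le2^{3/2}\int\kappa_1\,d\mu_k .
\]
By \eqref{kernel} with $p=1$, we have $\sum_k\int\kappa_1\,d\mu_k\le7\|s\|_1$. Given $\varepsilon>0$, apply Lemma \ref{drift} to $w_n=\sum_{m<k\le n}d_k$ with $m$ large. We obtain $e$ with $\tau(1-e)\le\varepsilon$ and
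\[
\|(R_1(s_n)-R_1(s_m))e\|\le\varepsilon\qquad(n\ge m).
\]
By the resolvent identity, $R_1(s_n)\to R_1(s_\infty)$ in measure, so the bound also holds for $n=\infty$. Hence $R_1(s_n)\to R_1(s_\infty)$ a.u. Replacing $s$ by $-s$ gives the same for the conjugate function $\overline{R_1}$.

\emph{Step 2: functions vanishing at infinity.} The bounded continuous functions $h$ with $h(s_n)\to h(s_\infty)$ a.u.\ form a uniformly closed linear space. It is an algebra. Indeed, $(h_1h_2)(s_n)-(h_1h_2)(s_\infty)$ equals
\[
h_1(s_n)\big(h_2(s_n)-h_2(s_\infty)\big)+\big(h_1(s_n)-h_1(s_\infty)\big)h_2(s_\infty),
\]
and the second term tends to $0$ a.u.\ by \eqref{pull} with $w=h_2(s_\infty)$. By Step 1 and the Stone--Weierstrass theorem, this algebra contains $C_0(\mathbb{R})$.

\emph{Step 3: tails.} Let $\chi_L$ be the indicator function of $\{|t|>L\}$. We claim that for every $\varepsilon>0$ there are $L\ge1$ and a projection $P$ with
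\begin{align}\label{tail}
\tau(1-P)\le3\varepsilon,\qquad\limsup_n\big\||s_n|^{p/2}\chi_L(s_n)P\big\|\le2\varepsilon .
\end{align}

Suppose first that $p<2$. We use the notation of Theorem \ref{weak} and its proof, with $\lambda$ so large that $\tau(1-e)\le\varepsilon$. Put $w_n=\sum_{m<k\le n}\Delta_ke_{k-1}$. By \eqref{incr} and Lemma \ref{drift}, for $m$ large there is a projection $e'$ with $\tau(1-e')\le\varepsilon$ and $\sup_n\|w_ne'\|\le\varepsilon$. Let $\hat e$ be given by \eqref{pull} for $w=g(s_m)$, and let $P=e\wedge e'\wedge\hat e$. For $n\ge m$,
\[
g(s_n)P=w_nP+e\,g(s_m)P .
\]
We have $|t|^{p/2}\le|g(t)|$, $\|g(s_m)P\|\le K$ and $\|\chi_L(s_n)e\|\le(\lambda/L)^{p/2}$. Therefore
\[
\big\||s_n|^{p/2}\chi_L(s_n)P\big\|\le\varepsilon+K(\lambda/L)^{p/2},
\]
and \eqref{tail} holds for large $L$.

Suppose now that $p\ge2$. Theorem \ref{doob} gives $b_1\in L_{p/(p-1)}$ and $b_2\in L_{p/(p-2)}$ with $|s_n|^{p-1}\le b_1$ and $|s_n|^{p-2}\le b_2$, where $b_2=1$ if $p=2$. So $|s_n|^{p-2}\chi_L(s_n)$ is dominated by both $b_1/L$ and $b_2$. Write $s_\infty=y+z$ with $y,z$ self-adjoint and $y$ bounded. By \eqref{schwarz}, which is also valid for $p=2$,
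\[
|s_n|^p\chi_L(s_n)\le\E_n\big(2L^{-1}yb_1y+2zb_2z\big).
\]
Choose $\|z\|_p$ small and then $L$ large, so that the operator in parentheses has trace at most $\varepsilon^3$. Then (C) at level $\varepsilon^2$ gives \eqref{tail}.

\emph{Step 4: conclusion.} Enlarge $L$ so that $\tau(\chi_L(s_\infty))\le\varepsilon$, and replace $P$ by $P\wedge(1-\chi_L(s_\infty))$. Write $f=f_0+f_1$, where $f_0$ is continuous with compact support and $|f_1|\le|f|\chi_L$. Step 2 applies to $f_0$, and $f_1(s_\infty)P=0$. By \eqref{tail}, $\limsup_n\|f_1(s_n)P\|\le C_f\varepsilon$ in case (i), and $\limsup_n\|Pf_1(s_n)P\|\le C_f\varepsilon^2$ in case (ii). Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{corollary}
If $1\le p<\infty$ and $s$ is any $L_p$-bounded martingale, then $|s_n|^{p/2}\to|s_\infty|^{p/2}$ a.u.\ and $|s_n|^p\to|s_\infty|^p$ b.a.u.
\end{corollary}

\begin{proof}
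Apply Theorem \ref{conv} to the martingale \eqref{dilation}, and take the infimum of each resulting projection with $1\oplus0$.
\end{proof}

The growth condition in Theorem \ref{conv}(i) is also necessary. For $f(t)=t$ and $p<2$, the failure of convergence is the theorem of Hong and Ricard \cite{HoR}. The use of filtrations of matrix corners follows \cite{JX1,HoR}. To treat an arbitrary $f$, we add a scalar martingale that keeps one eigenvalue fixed while its eigenvector moves.

\begin{theorem}[Optimality of the growth condition]\label{sharp}
Let $1\le p<\infty$, and let $f:\mathbb{R}\to\mathbb{C}$ be continuous with $\limsup_{|t|\to\infty}|f(t)|\,|t|^{-p/2}=\infty$. Then there is a self-adjoint $L_p$-bounded martingale $s$ in some noncommutative probability space such that
\[
\limsup_n\|f(s_n)e\|=\infty
\]
for every projection $e$ with $\tau(1-e)\le\frac1{32}$. In particular, $f(s_n)$ does not converge almost uniformly.
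\end{theorem}

\begin{proof}
We first construct a block depending on $t\in\mathbb{R}$ and $N\ge1$. On a probability space $\Omega$, let $\rho$ be a symmetric random sign. Let $\nu$ be a positive integer valued variable, independent of $\rho$, with $\mathbb{P}(\nu>k)=(1-\frac1{2N})^k$. Let $\mathcal{F}_k$ be generated by $\rho$ and the events $\{\nu\le l\}$, $l\le k$. Then
\[
c_k=1-\frac{\min(k,\nu)}N+2\cdot\one_{\{\nu\le k\}}\qquad(0\le k\le N)
\]
is a martingale with values in $[0,3]$. In $L_\infty(\Omega)\otimes M_{N+1}$, with the normalized trace, put
\[
y_k=\rho t\Big(c_kE_{00}+\frac1{\sqrt N}\sum_{l=1}^k(E_{0l}+E_{l0})\Big),\qquad U_k=E_{00}+\frac1{\sqrt N}\sum_{l=1}^kE_{0l}.
\]
The sequence $(y_k)_{k=0}^N$ is a self-adjoint martingale of trace zero for the filtration $L_\infty(\mathcal{F}_k)\otimes(M_{k+1}\oplus\mathbb{C}^{N-k})$. Each $y_k$ has norm at most $4|t|$ and pointwise rank at most $2$, so $\|y_N\|_p^p\le2(4|t|)^p/N$. Also $\|U_k\|\le\sqrt2$. The event $G=\{\rho=1,\ \nu>N\}$ has probability at least $\frac14$. On $G$ we have $c_k=1-k/N$, and therefore
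\begin{align}\label{eigen}
U_ky_k=tU_k\quad\text{on }G\qquad(0\le k\le N).
\end{align}

For $j\ge1$ choose $|t_j|\ge1$ with $|f(t_j)|^2\ge j\,8^{jp}|t_j|^p$, and let $N_j=\lceil8^{jp}|t_j|^p\rceil$. Let $\M$ be the tracial tensor product of the blocks with parameters $(t_j,N_j)$. Order the pairs $(j,k)$, $0\le k\le N_j$, lexicographically. To $(j,k)$ assign the algebra generated by the first $j-1$ blocks and the $k$th subalgebra of block $j$. Then
\[
s_{j,k}=\sum_{l<j}y^{(l)}_{N_l}+y^{(j)}_k
\]
is a martingale. It is $L_p$-bounded because $\|y^{(j)}_{N_j}\|_p\le8^{1-j}$.

Fix $j$, and let $G$, $U_k$ and $E_{kl}$ refer to block $j$. Let $z$ be the product of $\one_G$ and the kernel projections of $y^{(l)}_{N_l}$ for $l<j$. This projection commutes with block $j$. Since $\sum_l2/N_l\le\frac12$, we have $\tau(z(1-E_{00}))\ge\frac1{16}$. By \eqref{eigen}, $zU_ks_{j,k}=t_jzU_k$, and hence
\[
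zU_kf(s_{j,k})=f(t_j)\,zU_k .
\]
Let $\tau(1-e)\le\frac1{32}$ and $K_j=\max_k\|f(s_{j,k})e\|$. Then $\|zU_ke\|\le\sqrt2K_j/|f(t_j)|$. For $k\ge1$ we have $E_{kk}=\sqrt{N_j}\,E_{k0}(U_k-U_{k-1})$, so
\[
\|zE_{kk}e\|^2\le\frac{8N_jK_j^2}{|f(t_j)|^2}\le\frac{16K_j^2}{j}.
\]
Since $\tau(zE_{kk}e)\le\|zE_{kk}e\|^2\,\tau(zE_{kk})$, summation over $k\ge1$ gives
\[
\frac1{32}\le\tau\big(z(1-E_{00})e\big)\le\frac{16K_j^2}{j}.
\]
Thus $K_j\to\infty$. The last assertion follows because every element of $L_0$ is bounded on projections of trace arbitrarily close to $1$.
\end{proof}

\begin{remark}
Take $f(t)=|t|^{q/2}$ with $q>p$ in Theorem \ref{sharp}. Then $\sup_n\|e|s_n|^qe\|=\infty$ whenever $\tau(1-e)\le\frac1{32}$. So the power $p$ of the modulus in Theorem \ref{weak} and Corollary \ref{hrc} cannot be increased.
\end{remark}

\begin{remark}
Theorem \ref{doob} fails for $q=p$. Consider one block with $t=1$, and suppose that $|y_k|^p\le b$ for all $k$. Let $\xi_k$ be the transpose of the nonzero row of $U_k$. On $G$, \eqref{eigen} gives $\xi_k\xi_k^*\le2b$, so $\xi_k=b^{1/2}\zeta_k$ with $\|\zeta_k\|^2\le2$. Hence the matrix with columns $\xi_1,\dots,\xi_N$ has trace norm at most $(2N\operatorname{Tr}b)^{1/2}$. It contains $N^{-1/2}$ times the $N\times N$ triangular matrix of ones, and that triangular matrix has trace norm of order $N\log N$. Therefore $\operatorname{Tr}b\ge C^{-1}\log^2N$ on $G$, while $\operatorname{Tr}|y_N|^p\le2\cdot4^p$ everywhere.
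\end{remark}

\end{document}
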